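\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,geometry,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Th}{\mathcal T_h}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\RR}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\hW}{\widehat W_h}
\newcommand{\tW}{\widetilde W_h}
\newcommand{\ED}{\mathcal E_D}
\newcommand{\oml}{\Omega^\ell}
\newcommand{\omm}{\Omega^m}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[BDDC and FETI-DP for high order VEM in 3D]{Degree-explicit bounds for BDDC and FETI-DP with three-dimensional virtual elements}
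\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze BDDC and FETI-DP, with vertex and edge average constraints, for conforming virtual elements of any order $k$ in three dimensions, with $L^2$-orthogonally enhanced face spaces. The mesh is quasi-uniform, with uniformly star-shaped elements and faces and boundedly many vertices per element. Edges and faces may be arbitrarily small. The subdomains are regular polyhedra, with a constant diffusion coefficient on each. With deluxe scaling the condition number is at most $C\chi(1+\log(Hk^2/h))^2$, where $\chi$ is the ratio of the stability constants of the discrete bilinear form and $C$ depends only on shape regularity. With coefficient scaling the bound has one more factor, which is bounded if there are no small edges, and for bounded $\chi$ its order is attained on cubic meshes. In contrast, for tetrahedral finite elements and serendipity virtual elements with face moments as unknowns and bounded $\chi$, the largest eigenvalue grows at least like $k^2$, for every scaling acting on each subdomain face and edge separately.
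\end{abstract}

\maketitle

\section{Introduction}

Polyhedral meshes are most useful in three dimensions, where mesh generation is hardest. The virtual element method (VEM) \cite{basic} provides conforming spaces of any order $k$ on such meshes \cite{Ahmad}, and it tolerates the short edges and small faces that they usually contain \cite{BS}. High order is only worthwhile, however, if the iterative solver does not deteriorate as $k$ grows.

Two of the most widely used parallel solvers are BDDC \cite{Dohrmann} and FETI-DP \cite{Farhat,KWD}. Bertoluzza, Pennacchio and Prada \cite{BPP17} introduced them for planar VEM. Assuming a spectrally equivalent stabilization, they obtained the condition number bound $C(1+\log(Hk^2/h))^2$, where $H$ and $h$ are the sizes of the subdomains and of the elements. Their proof was designed with three dimensions in mind. The three-dimensional results that followed \cite{BPP20,BDZS} give polylogarithmic bounds in $H/h$ on shape regular meshes, but do not control the dependence on $k$. The recent studies \cite{BKLW2,BKLW3} concern Schwarz methods for high order discretizations, and \cite{BKLW2} reports that the nonpolynomial part of the virtual functions prevents a degree-explicit analysis. Degree-explicit substructuring theory is available for tensor product spectral elements \cite{PW,Pavarino}. On tetrahedra it relies on specially built low energy bases \cite{Bica,SC}.

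The step from two to three dimensions changes the problem. In the plane, the trace of a virtual function on the interface is a piecewise polynomial. In space, the trace is itself virtual. On each polygonal face it solves a Poisson problem, and it is described by its values on the edges and by moments. Averaging the unknowns across subdomains produces functions that have prescribed values on the boundary of a face and \emph{vanishing moments}. Their $H^{1/2}$ norm has to be estimated on a general polygon, where there is neither a tensor product structure nor a formula for the orthogonal polynomials.

Here we show that the planar bound nevertheless holds in three dimensions, with the usual unknowns and no change of basis. For regular polyhedral subdomains, subdomainwise constant coefficients, and quasi-uniform meshes with star-shaped elements and faces having boundedly many vertices, Theorem \ref{thm:main} bounds the condition numbers of both methods, with deluxe scaling, by a constant times
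\[
\chi\,\bigl(1+\log(Hk^2/h)\bigr)^2 .
\]
The number $\chi$ is the ratio of the two stability constants of the discrete bilinear form. No lower bound on the size of edges or faces is needed, and these sizes do not enter the logarithm. With coefficient scaling there is a further factor $\sigma$, which compares the edge lengths on the two sides of an interface vertex. Theorem \ref{thm:sharp} shows, for this scaling on cubic meshes, that the order is exact in both $k$ and $H/h$.

The result depends on the face spaces, and it is not inherited from finite elements. On a tetrahedral mesh, replace the virtual face spaces by $\PP_k$, still with moments as unknowns. This is what finite elements with moment unknowns and serendipity VEM \cite{serendipity} do. Theorem \ref{thm:ser} shows that the largest eigenvalue is then at least of order $k^2$, even with deluxe scaling.

The main tool is Lemma \ref{lem:rellich}. It says that the extension with vanishing moments maps $L^2(\partial F)$ into the Besov space $(L^2(F),H^1_0(F))_{1/2,\infty}$, with a norm independent of the number of moments. The reason is that the multiplier $x\cdot\nabla$ of Rellich's identity preserves polynomials, so the moment constraints drop out of that identity. Without constraints, this use of Rellich's identity goes back to Ne\v cas \cite{Necas}, and related Besov estimates are due to Savar\'e \cite{Savare}. A degree-uniform estimate of a similar kind, for traces of $L^2$ projections on simplices, is in \cite{MW}. The splitting into face and edge terms follows the standard pattern of \cite{KWD,TW}.

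Two restrictions should be kept in mind. As in \cite{BPP17}, the bound is polylogarithmic in $k$ only to the extent that $\chi$ is. We do not estimate $\chi$ for the common diagonal stabilizations; see Section \ref{sec:real}. Also, the enhancement is defined through $L^2$-orthogonal complements, and we make no claim for the variant based on monomials.

Section \ref{sec:vem} describes the discretization and Section \ref{sec:dd} the two preconditioners. The upper bound is proved in Section \ref{sec:analysis}. Section \ref{sec:real} comments on the implementation, and Section \ref{sec:lower} contains the lower bounds.

\section{The virtual element method (VEM)}\label{sec:vem}

We write $\|\cdot\|_{0,D}$ and $|\cdot|_{1,D}$ for the unscaled $L^2$ norm and $H^1$ seminorm, and $h_D$ for the diameter of $D$. For a surface $D$ we set
\[
|v|_{1/2,D}^2=\int_D\int_D\frac{|v(x)-v(y)|^2}{|x-y|^3}\,dx\,dy,\qquad
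\|v\|_{1/2,D}^2=h_D^{-1}\|v\|_{0,D}^2+|v|_{1/2,D}^2 .
\]
The space of polynomials of degree at most $j$ is $\PP_j$, with $\PP_{-1}=\{0\}$. The $L^2$ projection onto it is $\Pi_j$, and $\perp$ denotes $L^2$-orthogonality.

The model problem is
\[
-\nabla\cdot(\rho\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\]
on a polyhedral domain $\Omega\subset\RR^3$. Let $\Th$ be a conforming tessellation of $\Omega$ into polyhedra $K$, with polygonal faces $F$ and straight edges $e$. Adjacent faces may be coplanar and adjacent edges may be collinear. The coefficient $\rho>0$ is constant on each element.

\begin{assumption}\label{ass:mesh}
There are $\gamma\in(0,1)$ and $h>0$ such that:
\begin{enumerate}[(i)]
\item every element $K$ is star-shaped with respect to a ball of radius $\gamma h_K$, and every face $F$ with respect to a disc of radius $\gamma h_F$;
\item every element has at most $1/\gamma$ vertices;
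\item $\gamma h\le h_K\le h$ for all $K$.
\end{enumerate}
\end{assumption}

The ratios $h_F/h_K$ and $h_e/h_F$ may be arbitrarily small, as in \cite{BS}. The notation $A\lesssim B$ means $A\le CB$ with $C$ depending only on $\gamma$, and $A\simeq B$ means $A\lesssim B\lesssim A$.

After scaling, elements and faces are uniformly bi-Lipschitz images of a ball or a disc. The usual extension, trace, Sobolev and Poincar\'e inequalities therefore hold on them with uniform constants. Their boundaries are also \emph{quasiconvex}: two boundary points $x,y$ are joined within the boundary by a path of length $\lesssim|x-y|$. H\"older's inequality gives $h_F^{-1}\|v\|_{0,F}^2\lesssim\|v\|^2_{L^4(\partial K)}$. Hence, for every face $F$ of $K$, however small,
\begin{equation}\label{trace}
\|v\|_{1/2,F}^2\lesssim |v|_{1,K}^2+h^{-2}\|v\|_{0,K}^2\qquad\forall v\in H^1(K).
\end{equation}

Fix $k\ge1$. Let $\BB_k(\partial F)$ be the space of continuous functions on $\partial F$ that belong to $\PP_k$ on each edge. For $v\in H^1(F)$, define $\Pi_F^\nabla v\in\PP_k$ by
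\[
\int_F\nabla(v-\Pi^\nabla_Fv)\cdot\nabla q=0\quad\forall q\in\PP_k,\qquad\int_{\partial F}(v-\Pi_F^\nabla v)=0 .
\]
With $\mathbb O_k(F)=\{q\in\PP_k:\ q\perp\PP_{k-2}\}$, the enhanced face space \cite{Ahmad,general} is
\begin{equation}\label{VF}
V^F=\{v\in H^1(F):\ v|_{\partial F}\in\BB_k(\partial F),\ \Delta v\in\PP_k,\ v-\Pi_F^\nabla v\perp\mathbb O_k(F)\}.
\end{equation}
For $k\geq2$ it does not depend on how the constant in $\Pi^\nabla_F$ is fixed. It contains $\PP_k$, and its degrees of freedom are:
\begin{itemize}
\item the values at the \emph{nodes}, which are the $k+1$ Gauss--Lobatto points of each edge, endpoints included;
\item the moments on $F$ against a basis of $\PP_{k-2}$.
\end{itemize}
The Gauss--Lobatto weights $\mu_{e,y}$ on an edge $e$ add up to $h_e$ and equal $h_e/(k(k+1))$ at the endpoints. They satisfy \cite{BM}
\begin{equation}\label{GL}
\|p\|_{0,e}^2\le\sum_{y\in e}\mu_{e,y}\,p(y)^2\le3\|p\|_{0,e}^2\qquad\forall p\in\PP_k .
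\end{equation}

The local and global spaces are
\begin{align*}
V^K&=\{v\in H^1(K):\ v|_{\partial K}\in C^0(\partial K),\ v|_F\in V^F\ \forall F\subset\partial K,\ \Delta v\in\PP_{k-2}\},\\
V_h&=\{v\in H^1_0(\Omega):\ v|_K\in V^K\ \forall K\in\Th\}.
\end{align*}
Let $a^K(u,v)=\int_K\rho\nabla u\cdot\nabla v$, and let $\Pi_K^\nabla$ be the corresponding projection onto $\PP_k$, which is computable from the degrees of freedom and the interior moments. Given a symmetric stabilization $S^K$, set
\[
a_h^K(u,v)=a^K(\Pi_K^\nabla u,\Pi_K^\nabla v)+S^K(u-\Pi_K^\nabla u,v-\Pi_K^\nabla v).
\]
We suppose that there are $0<\alpha_*\le\alpha^*$, possibly depending on $k$ and on the mesh, with
\begin{equation}\label{stab}
\alpha_*\,a^K(v,v)\le a_h^K(v,v)\le\alpha^*a^K(v,v)\qquad\forall v\in V^K,\ K\in\Th ,
\end{equation}
and we put $\chi=\alpha^*/\alpha_*$. With $f_h$ an approximation of the load, the discrete problem is the following.

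\begin{problem}\label{pb}
Find $u_h\in V_h$ such that $\sum_Ka_h^K(u_h,v)=f_h(v)$ for all $v\in V_h$.
\end{problem}

\section{Domain decomposition for the three-dimensional VEM}\label{sec:dd}

We split $\Omega$ into nonoverlapping polyhedral subdomains $\oml$, each a union of elements. Their faces, edges and vertices are called macro faces, macro edges and macro vertices.

\begin{assumption}\label{ass:dd}
\leavevmode
\begin{enumerate}[(i)]
\item The subdomains form a conforming tessellation that satisfies Assumption \ref{ass:mesh} with some $H\ge h$ in place of $h$. Macro edges have length at least $\gamma H$.
\item Macro faces, edges and vertices are unions of faces, edges and vertices of $\Th$.
\item On $\oml$ the coefficient $\rho$ equals a constant $\rho_\ell$.
\end{enumerate}
\end{assumption}

The case of one element per subdomain is included. We set
\[
\Lambda=1+\log(Hk^2/h),\qquad\Lambda_k=1+\log k\le\Lambda .
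\]

Let $V_h^\ell=\{v\in H^1(\oml):v|_K\in V^K\ \forall K\subset\oml\}$, with no boundary condition, and let $W_h^\ell$ be its trace space on $\partial\oml$. For $z\in W_h^\ell$ we define
\[
s^\ell(z,z)=\min\sum_{K\subset\oml}a_h^K(v,v),\qquad N_\ell(z)=\min|v|^2_{1,\oml},
\]
where both minima are over $v\in V_h^\ell$ with trace $z$. By \eqref{stab},
\begin{equation}\label{sN}
\alpha_*\rho_\ell N_\ell(z)\le s^\ell(z,z)\le\alpha^*\rho_\ell N_\ell(z).
\end{equation}

Let $W_h$ consist of the $w=(w^\ell)\in\prod_\ell W_h^\ell$ that vanish on $\partial\Omega$, and let $s=\sum_\ell s^\ell$. We denote by $\hW\subset W_h$ the subspace of single valued functions. We denote by $\tW\supset\hW$ the subspace in which only the values at macro vertices and the averages over macro edges are single valued. The form $s$ is positive definite on $\tW$. It induces operators $\widehat{\mathcal S}$ on $\hW$ and $\widetilde{\mathcal S}$ on $\tW$, and Problem \ref{pb} reduces to a system for $\widehat{\mathcal S}$.

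A \emph{glob} $G$ is an open macro face or an open macro edge that is not contained in $\partial\Omega$. We put $\cN_G=\{\ell:G\subset\partial\oml\}$. Both $\#\cN_G$ and the number of globs of a subdomain are $\lesssim1$. For $m\in\cN_G$ and $z\in W_h^m$, let $\mathbf z_G$ be the vector of the degrees of freedom of $z$ that belong to $G$. These are the values at the nodes in $G$ and, if $G$ is a macro face, the moments on the faces that compose it. For $\ell\in\cN_G$, let $\Theta_G^\ell z\in W_h^\ell$ be the function whose degrees of freedom are $\mathbf z_G$ on $G$ and zero elsewhere.

\subsection*{The BDDC Preconditioner}
A \emph{scaling} is a family of square matrices $D_G^m$ with $\sum_{m\in\cN_G}D_G^m=I$ for every glob. It defines a projection $\ED:\tW\to\hW$. The function $\ED w$ has the values of $w$ at the macro vertices, and the degrees of freedom $\sum_mD_G^m\mathbf w_G^m$ on $G$. The two standard choices are
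\[
D_G^m=\frac{\rho_m^\nu}{\sum_{j\in\cN_G}\rho_j^\nu}\,I\quad(\nu\ge1/2),\qquad\qquad D_G^m=\Bigl(\sum_{j\in\cN_G}S_G^j\Bigr)^{-1}S_G^m ,
\]
where $S_G^m$ is the diagonal block of the matrix of $s^m$ associated with $G$. They are called \emph{coefficient scaling} and \emph{deluxe scaling} \cite{deluxe}. BDDC preconditions $\widehat{\mathcal S}$ with
\[
\cM_{BDDC}=\ED\widetilde{\mathcal S}^{-1}\ED^T .
\]

\subsection*{The FETI-DP Preconditioner}
Let $\mathcal B:\tW\to\tW/\hW$ be the quotient map, and define $\mathcal B_D^T$ by $\mathcal B_D^T\mathcal Bw=w-\ED w$. FETI-DP preconditions $\mathcal B\widetilde{\mathcal S}^{-1}\mathcal B^T$ with
\[
\cM_{FETI}=\mathcal B_D\widetilde{\mathcal S}\mathcal B_D^T .
\]

We exclude the trivial cases $\hW=\{0\}$ and $\hW=\tW$. By \cite{MS}, the eigenvalues of both preconditioned operators lie in $[1,\omega]$, where
\begin{equation}\label{omega}
\omega=\max_{w\in\tW\setminus\{0\}}\frac{s(\ED w,\ED w)}{s(w,w)}=\max_{w\in\tW\setminus\{0\}}\frac{s(w-\ED w,w-\ED w)}{s(w,w)} .
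\end{equation}
The number $\omega$ is in fact the largest eigenvalue of both. Indeed, their nonzero spectra are those of $\ED\ED^*$ and $(I-\ED)(I-\ED)^*$, with adjoints taken with respect to $s$.

For coefficient scaling we need one more quantity. If $y\in\partial\oml$ is a node, let $\mu_y^\ell$ be the sum of the weights $\mu_{e,y}$ over the edges $e\subset\overline{\oml}$ that contain $y$. We set
\begin{equation}\label{sigma}
\sigma=\max_{\ell,m}\ \max_{y\in\partial\oml\cap\partial\omm}\mu_y^\ell/\mu_y^m\ \ge1 .
\end{equation}
The ratio equals $1$ unless $y$ is a vertex of $\Th$. At a vertex it compares the total length of the edges that leave $y$ in the two subdomains. In particular, $\sigma\lesssim1$ if all edges have length at least $\gamma h$.

\section{Analysis of the two preconditioners}\label{sec:analysis}

We work first on a face, then on an element, and finally on a subdomain. Unlike the planar analysis, the proof does not use a $k$-uniform equivalence between $N_\ell(z)$ and $|z|_{1/2,\partial\oml}^2$. We allow logarithmic losses in the discrete extension, and arrange that they are added to the losses from cutting off a glob instead of multiplying them.

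\subsection{Estimates on a face}

For $v\in L^2(F)$ and $t>0$ let
\[
\cK(t,v)^2=\min_{\psi\in H_0^1(F)}\bigl(\|v-\psi\|_{0,F}^2+t^2|\psi|_{1,F}^2\bigr),\qquad\|v\|_{00,F}^2=\int_0^\infty\cK(t,v)^2\,\frac{dt}{t^2}.
\]
The second expression is the interpolation norm of $H^{1/2}_{00}(F)$.

For $j\ge-1$ and $g\in H^{1/2}(\partial F)$, let $\cH_jg$ minimize $|u|_{1,F}$ among the functions $u\perp\PP_j$ with trace $g$. It is characterized by
\[
\cH_jg=g\ \text{ on }\partial F,\qquad\cH_jg\perp\PP_j,\qquad\Delta\cH_jg\in\PP_j .
\]
In particular $\cH=\cH_{-1}$ is the harmonic extension. The \emph{bubble part} of $v\in H^1(F)$ is
\[
b_Fv=v-\cH(v|_{\partial F})\in H_0^1(F).
\]

The norms $\|\cdot\|_{00,F}$, $\|\cdot\|_{1/2,F}$ and $\|\cdot\|_{0,\partial F}$ scale in the same way. In the rest of this subsection, except in the statements of Propositions \ref{prop:lift} and \ref{prop:wire}, we take $h_F=1$ and omit the subscript $F$ from the norms. We place the origin at the centre of the disc $B$ of Assumption \ref{ass:mesh}, so that $|x|\le1$ on $F$ and $x\cdot n\ge\gamma$ on $\partial F$. We write $(\cdot,\cdot)$ for the $L^2(F)$ product, and $\|\cdot\|_{-1}$ for the norm dual to $|\cdot|_1$ on $H_0^1(F)$.

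We use three known facts. The first two are the inequalities of Jackson and Markov,
\begin{equation}\label{JM}
\|v-\Pi_jv\|_0\lesssim(j+1)^{-1}|v|_1\quad(j\ge0),\qquad|q|_1\lesssim k^2\|q\|_0\quad(q\in\PP_k).
\end{equation}
Jackson's inequality follows by extending $v$ to a square. For Markov's, the weighted one-dimensional inequality on rays bounds $\|(x-z)\cdot\nabla q\|_0$ for each $z\in B$, and one takes differences in $z$. The third fact is the theorem of Dahlberg and Jerison--Kenig on harmonic functions in Lipschitz domains (\cite{Dahlberg}, \cite[Section 5]{JK}):
\begin{equation}\label{JK}
\|\cH g\|_{1/2}\simeq\|g\|_{0,\partial F}.
\end{equation}
Its constants depend only on the Lipschitz character of $F$, hence only on $\gamma$.

For $b\in H_0^1(F)$ we have $\cK(t,b)\le\min\{t|b|_1,\|b\|_0\}$, and $\|b\|_0\lesssim\cK(1/2,b)$ by Friedrichs' inequality. It follows that $\|b\|_{00}^2\le2\|b\|_0|b|_1$ and that, for $0<\tau\le1/2$,
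\begin{equation}\label{log}
\tau|b|_1^2\le A\ \text{ and }\ \cK(t,b)^2\le At\ \text{ on }[\tau,1/2]\quad\Longrightarrow\quad\|b\|_{00}^2\lesssim A\log(1/\tau).
\end{equation}

The analysis rests on the following lemma.

\begin{lemma}\label{lem:rellich}
For all $j\ge-1$, $g\in H^{1/2}(\partial F)$ and $t>0$,
\[
\cK(t,\cH_jg)^2\le\frac{2t}{\gamma}\,\|g\|_{0,\partial F}^2 .
\]
\end{lemma}

\begin{proof}
Let $u=\cH_jg$, $X=\{\psi\in H_0^1(F):\psi\perp\PP_j\}$ and $f\in L^2(F)$. Define $\zeta\in X$ by $(\nabla\zeta,\nabla\psi)=(f,\psi)$ for all $\psi\in X$. Then $|\zeta|_1\le\|f\|_{-1}$, and $-\Delta\zeta=f-q$ for a Lagrange multiplier $q\in\PP_j$.

Since $\Delta\zeta\in L^2(F)$ and $F$ is a Lipschitz polygon, $\zeta$ is $H^2$ away from the vertices and belongs to $H^{3/2+\varepsilon}(F)$ for some $\varepsilon>0$ \cite{Grisvard}. In the plane,
\[
\operatorname{div}\bigl(2(x\cdot\nabla\zeta)\nabla\zeta-|\nabla\zeta|^2x\bigr)=2(x\cdot\nabla\zeta)\Delta\zeta .
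\]
We integrate this over $F$ minus small discs around the vertices. Because $\nabla\zeta\in L^p(F)$ for some $p>4$, the integrals over the arcs tend to zero along a sequence of radii. We obtain Rellich's identity
\[
\int_{\partial F}(\partial_n\zeta)^2\,x\cdot n=2(\Delta\zeta,x\cdot\nabla\zeta).
\]
The multiplier does not contribute to the right hand side, since
\[
(q,x\cdot\nabla\zeta)=-(2q+x\cdot\nabla q,\zeta)=0 .
\]
Therefore $\gamma\|\partial_n\zeta\|_{0,\partial F}^2\le2\|f\|_0\|f\|_{-1}$. Moreover $(q,u)=0$ and $(\nabla\zeta,\nabla u)=-(\zeta,\Delta u)=0$, so Green's formula gives
\begin{equation}\label{dual}
(f,u)=-(\Delta\zeta,u)=-\int_{\partial F}g\,\partial_n\zeta\le\Bigl(\frac2\gamma\|f\|_0\|f\|_{-1}\Bigr)^{1/2}\|g\|_{0,\partial F}.
\end{equation}

Now let $\psi$ attain the minimum in $\cK=\cK(t,u)$, and take $f=u-\psi$. The optimality condition is $f=-t^2\Delta\psi$. Hence
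\[
\|f\|_0\le\cK,\qquad\|f\|_{-1}=t^2|\psi|_1\le t\cK,\qquad(f,u)=\|f\|_0^2+t^2|\psi|_1^2=\cK^2 .
\]
Inserting these in \eqref{dual} proves the claim.
\end{proof}

The next lemma gives a crude inverse inequality, and a precise bound for the correction required by the enhancement.

\begin{lemma}\label{lem:poly}
\leavevmode
\begin{enumerate}[(i)]
\item If $v\in H^1(F)$ and $\Delta v\in\PP_k$, then $|b_Fv|_1\lesssim\|\Delta v\|_0\lesssim k^4\|v\|_0$.
\item For $\pi\in\mathbb O_k(F)$, the function $b\in H_0^1(F)$ with $\Delta b\in\PP_k$ and $\Pi_kb=\pi$ satisfies $\|b\|_{00}^2\lesssim k\|\pi\|_0^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\eta\in C_c^\infty(B)$ with $\eta\geq 0$ and $\int\eta=1$. For $0<\varepsilon\le1/2$ let
\[
A_\varepsilon v(x)=\int_Bv\bigl((1-\varepsilon)x+\varepsilon z\bigr)\eta(z)\,dz,\qquad x\in F .
\]
Integration along segments gives $\|v-A_\varepsilon v\|_0\lesssim\varepsilon|v|_1$. The $L^2$ adjoint is
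\[
A_\varepsilon^*f(y)=\varepsilon^{-2}\int_F\eta\Bigl(\frac{y-(1-\varepsilon)x}{\varepsilon}\Bigr)f(x)\,dx .
\]
By star-shapedness $A_\varepsilon^*f\in C_c^\infty(F)$, and by Young's inequality $\|\nabla^iA_\varepsilon^*f\|_0\lesssim\varepsilon^{-i}\|f\|_0$ for $i\le2$.

(i) The first inequality follows from $\Delta b_Fv=\Delta v$ and Friedrichs' inequality. Let $q=\Delta v$. By \eqref{JM} we can choose $\varepsilon\simeq k^{-2}$ so that $\|q-A_\varepsilon q\|_0\le\frac12\|q\|_0$. Then
\[
\|q\|_0^2\le2(A_\varepsilon q,q)=2(v,\Delta A_\varepsilon^*q)\lesssim k^4\|v\|_0\|q\|_0 .
\]

(ii) Let $p\in\PP_j$ with $p\perp\PP_{j-1}$. Set $R_jp=(1-\varepsilon)^{-j}A_\varepsilon^*p$ with $\varepsilon=1/(j+2)$. For $q\in\PP_j$ we have $A_\varepsilon q-(1-\varepsilon)^jq\in\PP_{j-1}$, and so $(R_jp,q)=(p,q)$. Thus
\[
\Pi_jR_jp=p,\qquad\|R_jp\|_0+(j+2)^{-1}|R_jp|_1\lesssim\|p\|_0 .
\]
Put $\beta'=R_{k-1}\Pi_{k-1}\pi$. Then $\pi-\Pi_k\beta'\perp\PP_{k-1}$, and $\beta=\beta'+R_k(\pi-\Pi_k\beta')\in H^1_0(F)$ satisfies $\Pi_k\beta=\pi$ and $|\beta|_1\lesssim k\|\pi\|_0$. The function $b$ is the $H_0^1$ projection of $\beta$ onto the functions with Laplacian in $\PP_k$, so $|b|_1\lesssim k\|\pi\|_0$. Since $b\perp\PP_{k-2}$, Jackson's inequality (Friedrichs' if $k=1$) gives $\|b\|_0\lesssim|b|_1/k$. We conclude with $\|b\|_{00}^2\le2\|b\|_0|b|_1$.
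\end{proof}

For $g\in\BB_k(\partial F)$ we define two functions of $V^F$ with trace $g$. The function $\cL_Fg$ has vanishing moments up to degree $k-2$; this is the lifting that the preconditioners use implicitly. The function $\cM_Fg$ has the same moments as $\cH g$ up to degree $k-2$.

\begin{proposition}\label{prop:lift}
For every face $F$ and every $g\in\BB_k(\partial F)$,
\[
\|b_F\cL_Fg\|_{00,F}^2\lesssim\Lambda_k\|g\|_{0,\partial F}^2,\qquad\|b_F\cM_Fg\|_{00,F}^2\lesssim h_F|\cH g|_{1,F}^2 .
\]
\end{proposition}

\begin{proof}
Let $u\in H^1(F)$ have trace $g$ and $\Delta u\in\PP_k$. Let $b$ be the function of Lemma \ref{lem:poly}(ii) for
\[
\pi=(\Pi_k-\Pi_{k-2})(\Pi_F^\nabla u-u).
\]
Since $b\in H_0^1(F)$ and $b\perp\PP_{k-2}$, we have $\Pi_F^\nabla b=0$. Hence $u+b$ is the element of $V^F$ with the same degrees of freedom as $u$.

For $u=\cH g$ we get $b_F\cM_Fg=b$. Jackson's inequality (Poincar\'e's if $k=1$) gives $\|\pi\|_0\lesssim|u|_1/k$, and the second bound follows.

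For $u=\cH_kg$ we get $b_F\cL_Fg=b_Fu+b$. Lemma \ref{lem:rellich}, with $j=k$ and $j=-1$, gives
\[
\cK(t,b_Fu)^2\lesssim t\|g\|_{0,\partial F}^2,\qquad\|u\|_0\lesssim\cK(1,u)\lesssim\|g\|_{0,\partial F}.
\]
By Lemma \ref{lem:poly}(i), $|b_Fu|_1\lesssim k^4\|g\|_{0,\partial F}$. So \eqref{log} with $\tau=k^{-8}/2$ yields $\|b_Fu\|_{00}^2\lesssim\Lambda_k\|g\|_{0,\partial F}^2$.

By Lemma \ref{lem:poly}(ii), it remains to show that $k\|\pi\|_0^2\lesssim\|g\|_{0,\partial F}^2$, where now $\pi=(I-\Pi_{k-2})\Pi_F^\nabla u$. For $k=1$ this is clear, since the gradient and the boundary mean of $\Pi^\nabla_Fu$ are given by integrals of $g$. Let $k\ge2$, and let $p_j\in\PP_j$ minimize $|u-p_j|_1$. For $1\le j\le k$, the polynomial $d=p_j-p_{j-1}$ satisfies $\nabla d\perp\nabla\PP_{j-1}$, while $x\cdot\nabla d-jd\in\PP_{j-1}$. Therefore
\[
\int_{\partial F}|\nabla d|^2\,x\cdot n=\int_F\operatorname{div}(|\nabla d|^2x)=2\bigl(\nabla d,\nabla(x\cdot\nabla d)\bigr)=2j\,|d|_1^2 .
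\]
Since $u\perp\Delta d$, we deduce
\[
|d|_1^2=(\nabla u,\nabla d)=\int_{\partial F}g\,\partial_nd\lesssim\sqrt j\,\|g\|_{0,\partial F}|d|_1 .
\]
Thus $|p_k-p_{k-2}|_1\lesssim\sqrt k\,\|g\|_{0,\partial F}$. Finally $\pi=(I-\Pi_{k-2})(p_k-p_{k-2})$, and Jackson's inequality gives $\|\pi\|_0\lesssim k^{-1/2}\|g\|_{0,\partial F}$.
\end{proof}

We also need estimates in the opposite direction. They use no information on the trace of $v$, which is why the lengths of the edges play no role.

\begin{proposition}\label{prop:wire}
For every face $F$ and every $v\in H^1(F)$ with $\Delta v\in\PP_k$,
\[
\|v\|_{0,\partial F}^2\lesssim\Lambda_k\|v\|_{1/2,F}^2,\qquad\|b_Fv\|_{00,F}^2\lesssim\Lambda_k^2\|v\|_{1/2,F}^2 .
\]
\end{proposition}

\begin{proof}
Normalize $\|v\|_{1/2}=1$. For $0<t\le1/2$ let $F_t=F\setminus(1-t)F$. We first show that
\begin{equation}\label{strip}
\|v\|_{0,F_t}^2+\cK(t,v)^2\lesssim t\log(1/t).
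\end{equation}
Extend $v$ to $H^{1/2}(\RR^2)$, and split it into dyadic frequency blocks $v_i$, $i\ge0$. The numbers $a_i=2^{i/2}\|v_i\|_{0,\RR^2}$ satisfy $\sum a_i^2\lesssim1$, and $\psi=\sum_{2^i\le1/t}v_i$ satisfies $\|v-\psi\|_0^2+t^2|\psi|_1^2\lesssim t$. By the multiplicative trace inequality, the $L^2$ norm of $v_i$ on each curve $(1-r)\partial F$, $0\le r\le t$, is $\lesssim a_i$. The Cauchy--Schwarz inequality and integration in $r$ give $\|\psi\|_{0,F_t}^2\lesssim t\log(1/t)$. This bounds the first term in \eqref{strip}. For the second, multiply $\psi$ by a cut-off function with gradient $\lesssim1/t$ that vanishes on $\partial F$ and equals $1$ on $(1-t)F$.

Let $v^t(x)=v((1-t)x)$ for $0<t\le\tau=k^{-6}/2$. By Markov's inequality and Lemma \ref{lem:poly}(i),
\[
|b_F(v-v^t)|_1\lesssim\|\Delta(v-v^t)\|_0\lesssim tk^2\|\Delta v\|_0\lesssim1 .
\]
Also $\|v-v^t\|_{1/2}\lesssim1$. The harmonic part of $v-v^t$ is therefore bounded in $H^{1/2}(F)$, and \eqref{JK} gives $\|v-v^t\|_{0,\partial F}\lesssim1$. Averaging in $t$ and using \eqref{strip},
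\[
\|v\|_{0,\partial F}^2\lesssim1+\frac1\tau\int_0^\tau\|v^t\|_{0,\partial F}^2\,dt\lesssim1+\frac1\tau\|v\|_{0,F_\tau}^2\lesssim\Lambda_k .
\]
This bound, \eqref{strip} and Lemma \ref{lem:rellich} with $j=-1$ give $\cK(t,b_Fv)^2\lesssim\Lambda_kt$ for $k^{-8}/2\le t\le1/2$. Since $|b_Fv|_1\lesssim k^4$, the second claim follows from \eqref{log}.
\end{proof}

\subsection{Estimates on an element}

\begin{lemma}\label{lem:element}
Let $v$ be continuous on $\partial K$, with $v|_F\in H^1(F)$ for each face $F$. For every constant $c$,
\[
|v|_{1/2,\partial K}^2\lesssim\sum_{F\subset\partial K}\bigl(\|v-c\|_{0,\partial F}^2+\|b_Fv\|_{00,F}^2\bigr).
\]
\end{lemma}

\begin{proof}
We may take $c=0$. Extension by zero maps $L^2(F)$ into $L^2(\partial K)$ and $H_0^1(F)$ into $H^1(\partial K)$. By interpolation, the extension of $b_Fv$ has $H^{1/2}(\partial K)$ seminorm $\lesssim\|b_Fv\|_{00,F}$. Since the number of faces is bounded, we may assume that $v$ is harmonic on each face. By \eqref{JK}, it is then enough to prove that
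\[
|v|_{1/2,\partial K}^2\lesssim J:=\sum_F\|v\|_{1/2,F}^2 .
\]

Let $\delta(x)$ be the distance from $x$ to the set of vertices of $K$. Hardy's inequality in the plane \cite{Herbst} states that $\int_{\RR^2}f^2/|x|\lesssim|f|^2_{1/2,\RR^2}$ for $f\in H^{1/2}(\RR^2)$. We apply it to an extension of $v|_F$, with origin at the projection of a vertex onto the plane of $F$. Summing over faces and vertices gives
\begin{equation}\label{hardy}
\int_{\partial K}v^2/\delta\lesssim J .
\end{equation}

Let $p$ be an interior point of an edge, and let $F,F'$ be the two faces of $K$ that contain it. By quasiconvexity of $\partial F$ and $\partial F'$, their other edges are at distance $\gtrsim\delta(p)$ from $p$. By quasiconvexity of $\partial K$, so are all other faces. Hence there is $c_0\le1/8$, depending only on $\gamma$, such that $\partial K\cap B(p,4c_0\delta(p))$ consists of two half discs. Unfolding them into a plane disc is uniformly bi-Lipschitz. On each edge choose points $p_i$ such that the balls $B_i=B(p_i,c_0\delta(p_i))$ cover the open edge and the balls $4B_i$ have bounded overlap.

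On the unfolded disc $\partial K\cap4B_i$, write $v$ as the even reflection of $v|_F$ plus a remainder $\psi$. The remainder vanishes on the half disc in $F$. On the other half it is harmonic, with zero trace on the diameter. By Caccioppoli's inequality,
\[
|\psi|_{1/2,\partial K\cap2B_i}^2\lesssim\delta(p_i)|\psi|_{1,\partial K\cap2B_i}^2\lesssim\delta(p_i)^{-1}\|v\|_{0,\partial K\cap4B_i}^2 .
\]
The even part contributes $\lesssim|v|^2_{1/2,F\cap2B_i}$. By \eqref{hardy}, we get $\sum_i|v|_{1/2,\partial K\cap2B_i}^2\lesssim J$.

Now split the double integral that defines $|v|_{1/2,\partial K}^2$, using a small constant $c_1>0$ that depends only on $\gamma$. Pairs $x,y$ in the same face contribute at most $J$. Pairs with $|x-y|\ge c_1\max\{\delta(x),\delta(y)\}$ contribute $\lesssim\int_{\partial K}v^2/\delta\lesssim J$. Every other pair is joined in $\partial K$ by a path of length $\lesssim c_1\delta(x)$ that meets an edge. If $c_1$ is small enough, such a pair lies in one of the balls $2B_i$.
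\end{proof}

\subsection{Estimates on a subdomain}

For a continuous function $\varphi$, let $I\varphi$ be the function on the edges of $\Th$ that is linear on each edge and equals $\varphi$ at the vertices. Sums over $y$ always run over nodes.

\begin{lemma}\label{lem:ext}
Let $z\in W_h^\ell$, and let $\varphi$ be continuous on $\overline{\oml}$, with Lipschitz constant $L_K$ on each element $K$. Then
\[
N_\ell(z)\lesssim\sum_{K\subset\oml}h^3L_K^2+\Lambda_k\sum_{y\in\partial\oml}\mu_y^\ell\,|z(y)-I\varphi(y)|^2+\sum_{F\subset\partial\oml}\|b_Fz\|_{00,F}^2 .
\]
\end{lemma}

\begin{proof}
Let $r$ be the piecewise polynomial of degree $k$ on the edges of $\overline{\oml}$ that equals $z-I\varphi$ at the nodes on $\partial\oml$ and vanishes at all other nodes. By \eqref{GL}, $\sum_e\|r\|_{0,e}^2$ is at most the nodal sum in the statement.

Set $v=z$ on the faces contained in $\partial\oml$, and $v=\cM_F(I\varphi)+\cL_Fr$ on the other faces. On every edge $v=I\varphi+r$. Extending $v$ harmonically into each element therefore gives a function of $V_h^\ell$ with trace $z$, and $|v|_{1,K}\lesssim|v|_{1/2,\partial K}$.

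For $F\subset\partial K$, the function $I\varphi$ has Lipschitz constant $\lesssim L_K$ on $\partial F$. Comparison with a Lipschitz extension gives $|\cH I\varphi|_{1,F}\lesssim h_FL_K$. By Proposition \ref{prop:lift}, on the faces not contained in $\partial\oml$,
\[
\|b_Fv\|_{00,F}^2\lesssim h^3L_K^2+\Lambda_k\|r\|_{0,\partial F}^2 .
\]
If $c$ is a value of $\varphi$ on $K$, then $\|v-c\|_{0,\partial F}^2\lesssim h^3L_K^2+\|r\|_{0,\partial F}^2$ on all faces of $K$. Apply Lemma \ref{lem:element} and sum over $K$, noting that each edge belongs to a bounded number of elements.
\end{proof}

We can now estimate the cut-off operators.

\begin{lemma}\label{lem:cut}
Let $G$ be a glob and $\ell,m\in\cN_G$. Let $w\in W_h^m$ have zero average over some macro edge contained in $\overline G$. Then
\[
N_\ell(\Theta_G^\ell w)\lesssim\sigma'\Lambda^2N_m(w),
\]
where $\sigma'=1$ if $\ell=m$, and $\sigma'=\sigma$ otherwise.
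\end{lemma}

\begin{proof}
If $N_m(w)=0$ then $w=0$, so we may assume $N_m(w)=1$. Let $U\in V_h^m$ attain the minimum in $N_m(w)$, and put $z=\Theta_G^\ell w$. Let $\Sigma$ be the relative boundary of $G$ if $G$ is a macro face, and $\Sigma=\overline G$ if $G$ is a macro edge.

\emph{Step 1: smoothing at scale $h$.} Let $\bar U$ be the mean of $U$ on $\omm$. Extend $U$ to $\RR^3$ so that
\[
|U|_{1,\RR^3}^2+H^{-2}\|U-\bar U\|_{0,\RR^3}^2\lesssim1 .
\]
Let $u=U*\eta_h$, with $\eta_h$ a standard mollifier of radius $h$. For $K\subset\oml\cup\omm$ fix $x_K\in K$. Let $B_K=B(x_K,h)\supset K$, and set $A_K=\sup_{B_K}|u|$ and $A'_K=\sup_{B_K}|\nabla u|$. Then
\[
h^3(A_K')^2+h^{-2}\|U-u(x_K)\|_{0,K}^2\lesssim|U|_{1,2B_K}^2,
\]
and the balls $2B_K$ have bounded overlap. Apply Proposition \ref{prop:wire} and \eqref{trace} to $U-u(x_K)$ on the faces of each $K\subset\omm$. This gives
\begin{gather}
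\sum_Kh^3(A'_K)^2\lesssim1,\qquad\sum_{F\subset\overline{\omm}}\|b_FU\|_{00,F}^2\lesssim\Lambda_k^2,\label{s1}\\
\sum_{e\subset\overline{\omm}}\bigl(\|U-u\|_{0,e}^2+\|U-Iu\|_{0,e}^2\bigr)\lesssim\Lambda_k .\label{s2}
\end{gather}

Let $T$ be a straight line, and let $\xi'\in\RR^2$ be the Fourier variable transverse to $T$. Since $|\widehat{\eta_h}(\xi)|\lesssim(1+h|\xi'|)^{-1}$, Plancherel's theorem along $T$ and the Cauchy--Schwarz inequality in $\xi'$ give
\[
\|u-\bar U\|_{0,T}^2\lesssim\int_{\RR^2}\frac{d\xi'}{(H^{-2}+|\xi'|^2)(1+h|\xi'|)^2}\lesssim\Lambda .
\]
If $E$ is the macro edge on which $U$ has zero average, this bound and \eqref{s2} give $H\bar U^2\lesssim\|U-\bar U\|_{0,E}^2\lesssim\Lambda$. Hence $\|u\|^2_{0,T'}\lesssim\Lambda$ for every segment $T'$ of length at most $2H$.

We have $h^3A_K^2\lesssim\|u\|_{0,K}^2+h^5(A'_K)^2$. Integrating $u^2$ along lines parallel to each macro edge in $\Sigma$, we obtain
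\begin{equation}\label{s3}
\sum_{\dist(K,\Sigma)\le C_0h}hA_K^2\lesssim\Lambda,\qquad\sum_K\frac{h^3A_K^2}{(h+\dist(K,\Sigma))^2}\lesssim\Lambda^2,
\end{equation}
for any $C_0$ depending only on $\gamma$.

\emph{Step 2: the low order part.} We apply Lemma \ref{lem:ext} with $\varphi=\theta u$. If $G$ is a macro edge, take $\theta=0$. If $G$ is a macro face, take
\[
\theta=\frac{d_2}{\max\{h,d_1+d_2\}},\qquad d_1=\dist(\cdot,G),\quad d_2=\dist(\cdot,\partial\oml\setminus G).
\]
Quasiconvexity of $\partial\oml$ gives $d_1+d_2\gtrsim\dist(\cdot,\Sigma)$. So in both cases $0\le\theta\le1$ and $|\nabla\theta|\lesssim(h+\dist(\cdot,\Sigma))^{-1}$. For a suitable $C_0$, moreover, $\theta$ equals the indicator function $1_G$ at the points of $\partial\oml$ farther than $C_0h$ from $\Sigma$. By \eqref{s1} and \eqref{s3},
\[
\sum_{K\subset\oml}h^3L_K^2\lesssim\Lambda^2 .
\]

\emph{Step 3: the nodal term.} At the nodes of $\partial\oml$,
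\[
z-I\varphi=1_G\,(U-Iu)+\bigl(1_G\,Iu-I(\theta u)\bigr).
\]
For the first term we use $\mu_y^\ell\le\sigma'\mu_y^m$ on $\overline G$, together with \eqref{GL} and \eqref{s2}. The second term vanishes on every edge farther than $C_0h$ from $\Sigma$, and it is at most $2A_K$ in absolute value on the edges of $K$. By \eqref{s3},
\[
\sum_{y\in\partial\oml}\mu_y^\ell|z(y)-I\varphi(y)|^2\lesssim\sigma'\Lambda .
\]
In the same way, writing $U=(U-Iu)+Iu$, we find
\begin{equation}\label{s4}
\sum_{y\in\Sigma}\mu_y^\ell\,U(y)^2\lesssim\sigma'\Lambda .
\end{equation}

\emph{Step 4: the bubble term.} Let $F\subset\partial\oml$. Comparing degrees of freedom, we see that
\[
z|_F=U|_F+\cL_Fg_F\quad\text{if }F\subset\overline G,\qquad z|_F=\cL_Fg_F\quad\text{otherwise}.
\]
Here $g_F\in\BB_k(\partial F)$ vanishes at the nodes outside $\Sigma$, and $|g_F|\le|U|$ at the nodes in $\Sigma$. By \eqref{GL} and \eqref{s4}, $\sum_F\|g_F\|_{0,\partial F}^2\lesssim\sigma'\Lambda$. Proposition \ref{prop:lift} and \eqref{s1} then give
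\[
\sum_{F\subset\partial\oml}\|b_Fz\|_{00,F}^2\lesssim\Lambda_k^2+\sigma'\Lambda_k\Lambda .
\]
Each of the three terms in Lemma \ref{lem:ext} is therefore $\lesssim\sigma'\Lambda^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:mesh} and \ref{ass:dd} hold, let $k\ge1$, and use the face spaces \eqref{VF}. Let $\chi=\alpha^*/\alpha_*$ be given by \eqref{stab} and $\sigma$ by \eqref{sigma}. The condition numbers of BDDC and FETI-DP are at most $\omega$, and
\begin{align*}
\omega&\le C\chi\,\bigl(1+\log(Hk^2/h)\bigr)^2&&\text{with deluxe scaling},\\
\omega&\le C\chi\,\sigma\bigl(1+\log(Hk^2/h)\bigr)^2&&\text{with coefficient scaling}.
\end{align*}
The constant $C$ depends only on $\gamma$.
\end{theorem}

\begin{proof}
Write $s^\ell(z)=s^\ell(z,z)$. Let $w\in\tW$ and $v=w-\ED w$. Since $v$ vanishes at the macro vertices and on $\partial\Omega$, we have $v^\ell=\sum_G\Theta_G^\ell v^\ell$, and so
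\begin{equation}\label{split}
s(v,v)\lesssim\sum_G\sum_{\ell\in\cN_G}s^\ell(\Theta_G^\ell v^\ell).
\end{equation}
For each glob fix a macro edge in $\overline G$. The functions $w^m$, $m\in\cN_G$, have the same average $c_G$ over it. Lemma \ref{lem:cut} thus applies to $w^m-c_G$, and $N_m(w^m-c_G)=N_m(w^m)$.

With deluxe scaling, the vector $\sum_mD_G^m\mathbf w_G^m$ minimizes $\mathbf x\mapsto\sum_\ell(\mathbf w_G^\ell-\mathbf x)^TS_G^\ell(\mathbf w_G^\ell-\mathbf x)$. Comparing it with the degrees of freedom of the constant $c_G$, we get
\[
\sum_{\ell\in\cN_G}s^\ell(\Theta_G^\ell v^\ell)\le\sum_{\ell\in\cN_G}s^\ell\bigl(\Theta_G^\ell(w^\ell-c_G)\bigr)\lesssim\chi\Lambda^2\sum_{\ell\in\cN_G}s^\ell(w^\ell).
\]
The last step uses \eqref{sN} and Lemma \ref{lem:cut} with $m=\ell$.

With coefficient scaling, $D_G^m=d_G^mI$, and $\rho_\ell(d_G^m)^2\le\min\{\rho_\ell,\rho_m\}$ because $\nu\ge1/2$. Also
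\[
\Theta_G^\ell v^\ell=\sum_{m\in\cN_G}d_G^m\bigl(\Theta_G^\ell(w^\ell-c_G)-\Theta_G^\ell(w^m-c_G)\bigr).
\]
By \eqref{sN} and Lemma \ref{lem:cut}, $s^\ell(\Theta_G^\ell v^\ell)\lesssim\chi\sigma\Lambda^2\sum_{m\in\cN_G}s^m(w^m)$.

In both cases the claim follows from \eqref{split} and \eqref{omega}.
\end{proof}

\begin{remark}
Further primal constraints, such as macro face averages, shrink $\tW$ and cannot increase $\omega$. The theorem also holds for face spaces without enhancement, defined by $\Delta v\in\PP_j$ for $j=k-1$ or $j=k$, with all moments up to degree $j$ as unknowns. In that case one takes $\cL_F=\cH_j$ and $\cM_F=\cH$, and the correction $b$ in the proof of Proposition \ref{prop:lift} is absent.
\end{remark}

\section{Realizing the preconditioner}\label{sec:real}

None of the liftings of Section \ref{sec:analysis} has to be computed. The operator $\ED$ acts on vectors of nodal values and moments, and the edge averages are Gauss--Lobatto sums. The usual matrix formulations \cite{TW,BPP17} therefore apply. For both scalings, $\ED$ is unchanged by a change of basis within a glob, so the spectrum does not depend on the polynomial basis used for the moments.

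The stabilization enters Theorem \ref{thm:main} only through $\chi$. Any ratio $\chi>1$ can be reached, for every $k$, at the price of local computations. One approximates a basis of $V^K$ in $H^1(K)$ by an auxiliary discretization, and lets $S^K$ be the energy of the approximations; see \cite{CBP} for a construction of this type in the plane. Since $V^K$ is finite dimensional, $\chi\to1$ as the approximations converge. For the cheaper diagonal stabilizations, the known stability bounds deteriorate with $k$ \cite{Mascotto}, and Theorem \ref{thm:main} inherits that loss.

\section{Lower bounds}\label{sec:lower}

In this section $\rho=1$, Assumptions \ref{ass:mesh} and \ref{ass:dd} hold, and the hidden constants may also depend on $\chi$. We normalize $\alpha_*=1$. On tetrahedral meshes we also consider the following discretizations.

\begin{assumption}[Polynomial faces]\label{ass:ser}
The elements are tetrahedra with four triangular faces. The local spaces satisfy $\PP_k\subset V^K\subset H^1(K)$ and \eqref{stab}. Their traces on $\partial K$ are continuous and belong to $\PP_k$ on each face. The degrees of freedom on a face are the nodal values and the moments up to degree $k-3$.
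\end{assumption}

This covers conforming finite elements, for which $\chi=1$, and virtual elements with the serendipity face spaces of \cite{serendipity}. The definitions of Section \ref{sec:dd} apply without change. The following lemma turns a lower bound for $\omega$ into one for the BDDC condition number.

\begin{lemma}\label{lem:min}
Let $k\ge6$ and use coefficient scaling. For the spaces \eqref{VF} on a uniform cubic mesh, and also under Assumption \ref{ass:ser}, the smallest eigenvalue of $\cM_{BDDC}\widehat{\mathcal S}$ is $\lesssim1$.
\end{lemma}

\begin{proof}
Scale so that $h=1$. Let $F$ be a face shared by $\oml$ and $\omm$, and let $q$ be an affine function, constant in the normal direction, with $\int_Fq=0$ and $\|q\|_{0,F}=1$. Multiply $q$ by the standard bubble function of $F$, which is supported in the two adjacent elements. The product is a continuous piecewise polynomial of degree at most $6$. Its trace $u\in\hW$ satisfies $s(u,u)\lesssim1$ and $\int_Fuq\gtrsim1$. Since moments on $F$ are averaged, every $w\in\tW$ with $\ED w=u$ satisfies
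\[
1\lesssim\int_Fuq=\frac12\int_F(w^\ell+w^m)q\lesssim|w^\ell|_{1/2,F}+|w^m|_{1/2,F}\lesssim s(w,w)^{1/2}.
\]
Hence $\langle\cM_{BDDC}^{-1}u,u\rangle=\min_{\ED w=u}s(w,w)\gtrsim s(u,u)$.
\end{proof}

\subsection{Sharpness of the upper bound}
For low order finite elements in three dimensions, lower bounds of order $\log^2(H/h)$ for substructuring methods go back to \cite{BH}. We use logarithmic profiles as well, both across the elements and within one element.

\begin{theorem}\label{thm:sharp}
Consider the spaces \eqref{VF} with $k\ge6$ on a uniform cubic mesh, with equal cubic subdomains and at least one macro edge interior to $\Omega$. With coefficient scaling, both $\omega$ and the BDDC condition number are $\simeq(1+\log(Hk^2/h))^2$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main} and Lemma \ref{lem:min}, and since $\omega\ge1$, it suffices to prove $\omega\gtrsim\log^2(H/h)$ for large $H/h$ and $\omega\gtrsim\log^2k$ for large $k$. In this proof $h$ and $H$ are side lengths. Put the interior macro edge on the $x_3$ axis, with $\Omega^1=(0,H)^3$ and $\Omega^2=(-H,0)\times(0,H)^2$.

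Let $a\in\{h,H\}$. Suppose that $\psi(x_1,x_2)$ is a continuous piecewise polynomial of degree at most $k-2$ on the mesh of $[0,a]^2$, that it vanishes at the origin and on the sides $x_1=a$ and $x_2=a$, and that
\begin{equation}\label{profile}
\int_{(0,a)^2}|\nabla\psi|^2\lesssim J,\qquad\int_0^a\psi(0,r)^2\,\frac{dr}r\gtrsim J^3 .
\end{equation}
Let $U=a^{-2}x_3(a-x_3)\psi$ on $(0,a)^3$, and $U=0$ in the rest of $\Omega^1$. Then $U\in V_h^1$ and $|U|_{1,\Omega^1}^2\lesssim aJ$. It vanishes on all macro edges, and on the macro faces that do not contain the $x_3$ axis. So $w^1=U|_{\partial\Omega^1}$, with $w^\ell=0$ for $\ell\neq1$, defines $w\in\tW$.

On $\partial\Omega^2$, the function $\ED w$ equals $U/2$ where $x_1=0$ and vanishes elsewhere. Use the trace theorem, and keep only the pairs of points with one point on $x_1=0$ and the other on $x_2=0$. This gives
\[
s(\ED w,\ED w)\gtrsim|\ED w|_{1/2,\partial\Omega^2}^2\gtrsim\int_0^a\!\!\int_0^a\frac{U(0,x_2,x_3)^2}{x_2}\,dx_2\,dx_3\gtrsim aJ^3 .
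\]
Hence $\omega\gtrsim J^2$, and it remains to construct $\psi$.

For $a=H$, let $\psi$ be the piecewise bilinear interpolant of $f(x_1+x_2)$, where
\[
f(r)=\min\{\log_+(r/h),\log_+(H/r)\}.
\]
Then $|\nabla\psi|\lesssim(h+x_1+x_2)^{-1}$ and $\psi(0,r)\ge f(r)-1$. So \eqref{profile} holds with $J=\log(H/h)$.

For $a=h$, scale so that $h=1$, and let $J$ be the largest integer with $4^J+4\le k$. Set
\[
\psi=(1-x_1)(1-x_2)f(x_1+x_2),\qquad f=\sum_{i=1}^J(f_i-f_{i+J}),\qquad f_i(r)=(1-r/2)^{2^i}.
\]
We have $\int_0^2(f_i'f_j'+f_if_j)\,r\,dr\lesssim2^{-|i-j|}$, which gives the first bound in \eqref{profile}. Each term $f_i-f_{i+J}$ is nonnegative and vanishes at $0$. If $2^{-3J/2}\le r\le2^{-J}$ and $J/2+1\le i\le J$, then $f_i(r)\ge1/2$ and $f_{i+J}(r)\le\exp(-1)$. Thus $f\gtrsim J$ on that interval, which gives the second bound.
\end{proof}

\subsection{Polynomial faces}
On a tetrahedral mesh satisfying Assumption \ref{ass:mesh}, Theorem \ref{thm:main} gives $\omega\lesssim\Lambda^2$ for the spaces \eqref{VF}, with either standard scaling. The face spaces of Assumption \ref{ass:ser} have only $k-1$ fewer unknowns, but they behave quite differently.

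\begin{theorem}\label{thm:ser}
Let Assumption \ref{ass:ser} hold, and let some macro edge interior to $\Omega$ be shared by at least three subdomains. Then $\omega\gtrsim k^2$ for every scaling. With coefficient scaling, the BDDC condition number is also $\gtrsim k^2$.
\end{theorem}

\begin{proof}
We may assume that $k$ is large and that $h=1$. Let $E$ be the macro edge. Let $e\subset\overline E$ be an edge of the mesh with endpoints $y_1,y_2$, where $y_1$ is an endpoint of $E$. Let $\lambda_1,\lambda_2$ be their piecewise linear hat functions, and put $r=1-\lambda_1\ge\lambda_2$.

\emph{A function of small energy.} Let $T_n$ be the Chebyshev polynomial of degree $n=\lfloor k/3\rfloor$, and set
\[
\phi(r)=\frac{1-T_n(1-2r)}{2n^2r}\in\PP_{n-1}.
\]
Then $\phi(0)=1$. On $[0,1]$ we have $0\le\phi\le\min\{1,(n^2r)^{-1}\}$ and $|r\phi'|\le2$, since $|T_n'|\le n^2$. Define
\[
U=\lambda_1\lambda_2\bigl(\phi(r)^3-c\bigr),\qquad c=6\int_0^1r(1-r)\phi^3\,dr\lesssim k^{-4}.
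\]
This is a continuous piecewise polynomial of degree at most $k$. It has zero average on $e$, and it vanishes on all other edges and on $\partial\Omega$. Its derivative with respect to $r$ along $e$ equals $1-c\ge1/2$ at $y_1$. Since $|\nabla U|\lesssim\phi(r)^2+c$,
\[
|U|_{1,\Omega}^2\lesssim\int_0^1\phi^4r^2\,dr+c^2\lesssim k^{-6}.
\]

For $m\in\cN_E$, let $w_{(m)}\in\tW$ equal $U$ on $\partial\omm$ and have all other components zero. Then $s(w_{(m)},w_{(m)})\lesssim k^{-6}$. Since $\sum_mD_E^m=I$, the functions $\ED w_{(m)}$ add up to $U$ on $E$. So for some $m$, the derivative $a$ of $v=\ED w_{(m)}$ along $e$ at $y_1$ satisfies $a\gtrsim1$.

\emph{Its average has large energy.} At least three macro faces contain $E$, so one of them is not a face of $\omm$. In it, let $F$ be the triangle with vertices $y_1,y_2,y_3$. On $F$, the only degrees of freedom of $v$ that can be nonzero are the values at nodes in $E$. Hence $v|_F\in\PP_k$ is orthogonal to $\PP_{k-3}$ and vanishes on the edge $y_1y_3$. It follows that
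\[
\int_0^1v\bigl(y_1+rt(y_2-y_1)+r(1-t)(y_3-y_1)\bigr)\,dt=r\,p(r),
\]
where $p\in\PP_{k-1}$, $p(0)=a/2$, and $p$ is orthogonal to $\PP_{k-3}$ for the measure $r^2dr$ on $(0,1)$.

Thus $p=\beta_1J_{k-1}+\beta_2J_{k-2}$, where $J_i$ are the orthonormal Jacobi polynomials of that measure. They satisfy \cite{Szego}
\[
|J_i(0)|=\sqrt{2i+3}\binom{i+2}2,\qquad\int_0^1r^3J_i^2\,dr\to\frac12,\qquad\Bigl|\int_0^1r^3J_iJ_{i+1}\,dr\Bigr|\to\frac14 .
\]
For large $k$ we deduce
\[
\|v\|_{0,F}^2\gtrsim\int_0^1r^3p^2\,dr\gtrsim\beta_1^2+\beta_2^2\gtrsim k^{-5}p(0)^2\gtrsim k^{-5}.
\]
Since $v\perp\PP_{k-3}$ on $F$, Jackson's inequality and interpolation give $\|v\|_{0,F}^2\lesssim k^{-1}|v|_{1/2,F}^2$. Therefore $s(v,v)\gtrsim|v|_{1/2,F}^2\gtrsim k^{-4}$, and $\omega\gtrsim k^2$ by \eqref{omega}. The last statement follows from Lemma \ref{lem:min}.
\end{proof}

\end{document}
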